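# Louvain Can Cancel Its Own Noise: An Exponential Smoothed Lower Bound from Singleton Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Louvain method is a standard tool for community detection, and it converges quickly in practice. Such behavior of local search is usually explained by smoothed analysis: slow instances need finely tuned weights, and random noise destroys the tuning. We show that this explanation fails for Louvain.

We consider sequential Louvain for the LambdaCC objective, with unit vertex weights and any fixed rational resolution in $(0,1)$, run to convergence in exact arithmetic. We construct $n$-vertex graphs with positive, polynomially bounded integer edge weights. After independent uniform noise from $[-1,1]$ is added to every edge, the method needs $2^{n^{\Omega(1)}}$ sweeps with high probability. It starts from singletons, and the bound holds for all vertex orders, so no adversary acts after the noise is drawn. Without noise, the same graphs take polynomial time. In our construction the algorithm measures the noise, and then uses its own compression step to remove it.

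## 1 Introduction

Community detection on large graphs relies heavily on the Louvain method [3]. The method moves single vertices between clusters until no move helps, compresses every cluster to a vertex, and recurses. Shi et al. [14] adapted it to the LambdaCC objective of Veldt et al. [16] and scaled it to billions of edges. They also showed that computing its output is P-hard, using exponentially small weights. This raises the question of whether hard instances for Louvain are only an artifact of numerical precision.

Smoothed analysis [15] makes the question precise, and there is good reason to expect a favorable answer. With bounded weights, an exponentially long run needs exponentially small improvements. After a random perturbation, these require sums of random weights that cancel almost exactly. An adversary who sees the noise might find such sums and steer the search towards them. Louvain offers no such opportunity, because it starts from singletons and visits the vertices in random order.

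In this paper, we show that Louvain can find these sums by itself. For LambdaCC with unit vertex weights, we give graphs on which the sequential method, run to convergence, takes exponential time after the edges receive noise of inverse-polynomial relative size. Thus no polynomial or quasi-polynomial smoothed bound holds, even for the random-order algorithm. We also show that the clustering computed on a noisy graph can encode the answer to an NP-complete problem.

The cause is the compression step. An edge of a compressed graph is a sum of original edges, and the algorithm decides which ones. In our graphs, each level measures some noisy weights, solves subset-sum problems on them, and assembles a next level whose weights are twice as precise. After logarithmically many levels, the precision suffices to run a worst-case instance.

**Further related work.** Schäffer and Yannakakis [13] proved that local search for Max-Cut takes exponential time in the worst case. Its smoothed complexity is at most quasi-polynomial [5, 7], and is polynomial on complete graphs [1]. Upper bounds are also known for a constant number of parts [2, 4] and for logarithmic degree [8]. They require independently perturbed weights, which a compressed graph need not have.

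The closest work is by Michel and Scott [11], who proved a $2^{\Omega(\sqrt n)}$ smoothed lower bound for 3-FLIP. Their slow execution is chosen after the weights are revealed, and they note that the greedy rule avoids it. We take from them the idea of producing precise weights from Lueker's theorem on random subset sums [10], and we use their worst-case Max-Cut instance as a clock. We know of no earlier smoothed lower bound for a cut or clustering local search in which neither the start nor the moves are selected after the noise.

Three other ingredients have precedents. Driving a circuit by an exponential clock inside a symmetric network goes back to Orponen [12]. Our staged subset-sum solver is in the spirit of Karmarkar and Karp [9]. Recovering a vector from inaccurate Hadamard measurements follows Dwork and Yekhanin [6].

## 2 Preliminaries

We fix a rational resolution $\lambda\in(0,1)$, on which constants may depend. Graphs have edge weights $w$ and positive vertex weights. For a vertex set $X$, we write $|X|$ for its total vertex weight. The *tie* between disjoint vertex sets is
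$$\langle X,X'\rangle=w(X,X')-\lambda|X||X'|.$$
Up to a factor of two, the LambdaCC objective is the sum of $\langle u,v\rangle$ over pairs in a common cluster. The *value* of a cluster $X$ for a vertex $v$ is $\langle v,X\setminus\{v\}\rangle$.

To *perturb* a graph is to add an independent uniform number from $[-1,1]$ to the *base weight* of each edge. Non-edges are unchanged. For a vector $z$ and an index set $S$, we write $z(S)=\sum_{i\in S}z_i$, and $\#S$ for the size of $S$.

A *network* has Boolean variables, fixed Boolean inputs, biases $h_x$, and symmetric couplings $J_{xy}$. The *incentive* of a variable $x$ is $h_x+\sum_yJ_{xy}y$. When visited, $x$ becomes 1 if its incentive is positive and 0 if it is negative.

An *$m$-search* asks whether some subset of $m$ given numbers has its sum in a given interval. All numbers have at most $2m^2$ binary digits. If such a subset exists, $m$ further searches find one.

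We use two known results.

**Fact A** (Lueker [10], as stated in [11, Lemma 3.1]). *For every real $b$ there is $c>0$ such that the following holds for large $p$. If $X_1,\dots,X_p$ are independent and uniform on $[b,b+1]$, then with probability at least $1-2^{-cp}$, every number in $[-p/5,p/5]$ is within $2^{-cp}$ of some sum $\sum_i\pm X_i$.*

**Fact B** ([11, Theorem 2.1 and its proof]). *For every $h$ there is a Max-Cut instance with $O(h)$ vertices, integer weights of absolute value $2^{O(h)}$, and an initial cut, whose only maximal sequence of improving flips is $L_h$. Here $L_0=v_{0,1},v_{0,8}$ and*
$$L_i=v_{i,1},v_{i,2},L_{i-1},v_{i,3},v_{i,4},L_{i-1},v_{i,5},v_{i,6},L_{i-1},v_{i,7},v_{i,8}.$$

No flip in this instance has gain zero. Up to signs and scaling, the weights at a vertex of degree at least two are $(7,5,1)$, $(5,3,1)$, $(3,1,1)$, $(7,8,8,8)$, $(7,8)$, $(1,2)$, $(a,a,1)$ or $(a,1,1,1)$, with $a\ge7$. No signed sum of these vanishes.

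## 3 Algorithm and Main Results

### 3.1 Sequential Louvain Method

We study Sequential-CC from [14]. A *level* starts from singleton clusters and proceeds in *sweeps*, each of which visits every vertex once. A visited vertex moves to a cluster of largest value if this is a strict improvement. We count an empty cluster, of value 0, among its options.

The level ends after a sweep without moves. If the level made no move at all, the algorithm stops. Otherwise it compresses each cluster to a vertex, adding up vertex and edge weights, and begins the next level. Compression preserves ties.

An *execution* is a run with any choice of orders for the sweeps. This includes the random orders of [14]. Arithmetic is exact and the number of sweeps is not capped.

### 3.2 Main Results

**Theorem 1.** *For every rational $\lambda\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $n$. There is an $n$-vertex graph with unit vertex weights and integer base weights in $[2,n^{O(1)}]$ such that, with probability $1-o(1)$ over the perturbation, every execution of Sequential-CC makes at least $2^{n^\varepsilon}$ sweeps.*

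On the unperturbed graph, every move gains at least the reciprocal of the denominator of $\lambda$, so every execution is polynomially long. The noise is therefore what makes the instance slow. The theorem also covers the multi-level refinement of [14], which starts only after the recursion returns.

**Theorem 2.** *For every rational $\lambda\in(0,1)$, there is a randomized polynomial-time map from Subset Sum instances to graphs as in Theorem 1, with two marked vertices. With probability $1-o(1)$ over the map and the perturbation, every execution of Sequential-CC (without refinement) outputs the marked vertices in one cluster if and only if the instance has a solution.*

Each level of the construction contains a *controller*, which runs a polynomial-length program and has weights large enough to ignore the noise. Each level after the first also contains a *core*, which answers $m$-searches by exhaustive enumeration but needs ties accurate to $2^{-Cm}$. Using its core, the controller sets the ties of the next core to accuracy $2^{-Am}$, where $A$ is a constant of our choice. Hence $m$ can double from one level to the next.

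## 4 Subroutines

### 4.1 Subroutine: Exhaustive Search

**Lemma 3.** *There is an integer $C$ such that for large $m$ there is a network with $m^{O(1)}$ variables and inputs, including variables `yes` and `done`, whose biases and couplings have absolute values summing to at most 1, with the following behavior. Let the inputs encode an $m$-search, start all variables at 0, and visit them in sweeps, the first of which may be partial.*

*(a) `done` becomes 1, after more than $2^m$ sweeps, and stays 1.*

*(b) If the answer is no, `yes` is never 1. Otherwise it is 1 throughout some complete sweep before `done` becomes 1.*

*This remains true if incentives are changed by at most $2^{-Cm}$, and if `yes` or `done` is frozen at a moment when it equals 1.*

*Proof.* Apply Fact B with $h=2m$. Give each vertex a *clock* variable, equal to 1 when the vertex is not on its initial side. The cut value is a quadratic polynomial in these variables. Its partial derivatives serve as incentives, and they are nonzero integers.

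We can attach any circuit of size $s$ and fan-in two to the clock and the inputs. Write each gate as the sign of an odd-valued affine form $\ell$ with coefficients $\pm2$. For example, $p\wedge\neg q$ has $\ell=2p-2q-1$. A gate of depth $i$ receives the couplings and bias of $\beta^i\ell$, where $\beta=1/(4s)$.

Later gates change the incentive of a variable of depth $i$ by at most $2s\beta^{i+1}=\beta^i/2$, whatever their values. Thus the clock, at depth 0, follows $L_{2m}$, and every visited gate takes the value dictated by its arguments. A subcircuit of depth $d$ with constant arguments is correct after $d$ complete sweeps.

Let $u_i$ be the exclusive or of the variables of $v_{i,4}$ and $v_{i,6}$. Within a copy of $L_i$, it is 1 during the middle copy of $L_{i-1}$ and 0 during the other two. Hence $u=(u_{m+1},\dots,u_{2m})$ is constant during each copy of $L_m$, and it takes every value in $\{0,1\}^m$.

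Attach a circuit of size $m^{O(1)}$ and depth $O(\log^2m)$ that checks whether the subset $u$ solves the search. Compute $u_m$ with three gates, as $(p\wedge\neg q)\vee(q\wedge\neg p)$. Let `yes` be the conjunction of this value and the checker's output. Let `done` be the variable of $v_{2m,8}$.

A copy of $L_i$ flips $v_{0,1}$ exactly $3^i$ times, so it contains at least $3^i-2$ complete sweeps. This gives (a). The variable `yes` can be 1 only from a flip of $v_{m,4}$ until three complete sweeps after the next flip of $v_{m,6}$. Throughout that period the checker has settled for the current $u$, which gives (b).

All incentives have absolute value at least $2^{-O(\log^3m)}$. Scaling all weights by $2^{-O(m)}$ completes the proof. ∎

### 4.2 Subroutine: Precise Subset Sums

Call a random variable *flat* if it takes values in $[1/2,7/2]$ and has density $1/2$ on $[3/2,5/2]$. One search over $m$ such numbers reaches accuracy $2^{-cm}$ for a small constant $c$. The next lemma replaces $c$ by any constant.

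**Lemma 4.** *Fix an integer $A\ge1$. There is $c>0$ such that the following holds for large $m$ divisible by 4 and for $\mu\ge1$. Put $\delta=2^{-Am}$. There are a power of two $g$ with $2\mu+1\le g\le m^{O(1)}\mu$, a number $Y\in[0,g]$, and a deterministic solver that uses $g^{O(1)}$ steps and $m$-searches. If $z\in\mathbb R^g$ has independent flat coordinates, then with probability at least $1-2^{-cm}$ it is* good: *for every $y\in[Y,Y+\mu+4]$, the solver returns $S$ with $|z(S)-y|\le\delta$.*

The proof is in Appendix A.

### 4.3 Subroutine: Calibration

Louvain cannot read a weight. It can only compare sums of weights. We show that this is enough.

Keep the parameters of Lemma 4, and set $K=(32g^2)^2$ and $N=Kg+1$. Given a target $t\ge Y+4$, let $B\ge2$ be an integer nearest to $t-Y-2$, and put $Q=B+9N$. The unknowns are independent numbers $x_1,\dots,x_{N-1}$, uniform on $[1,3]$, a number $x_N\in[B-1,B+1]$, and an offset $\theta\in[-3,3]$. A *comparison* takes a set $S\subseteq[N]$ and an integer $q$ with $|q|\le Q$, and reveals whether
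$$\theta+x(S)+\mu q>0. \tag{1}$$

**Lemma 5.** *Suppose that $Q\le2^m$. A randomized algorithm with $Q^{O(1)}$ steps, comparisons and $m$-searches returns a set $S$ with $\#S\le g+1$. With probability $1-O(mK2^{-cm})$, it satisfies $|x(S)-t|\le100g^2\delta$.*

The proof is in Appendix B. In our graph, the exact unit $\mu$ will come from non-edges, whose ties carry no noise.

## 5 Construction

We first allow integer vertex weights, which we remove in Section 6. Let $M$ be large, put $A=2C+4$, and let $A_0$ be a constant chosen last. Define
$$m_j=2^{j+1}\lceil A_0\log_2M\rceil,\qquad k_j=2^{j-1}\lceil2/\lambda\rceil,\qquad \mu_j=\lambda k_j^2\ge4 .$$
Let $R$ be the least index with $m_R\ge M$. Then $m_R\le2M$ and $2^R\le M$. At level $j$ we use Section 4 with $m=m_j$ and $\mu=\mu_j$.

### 5.1 Blocks and Rooms

A *block of height $h$* consists of $2^h$ vertices of weight $k_1$ at the leaves of a complete binary tree. At each tree node of height $i$, one *merge edge* of very large weight $W_i$ joins the two subtrees. These subtrees will merge at level $i$.

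An *object of level $j$* is a block of height $j-1$, so it is a single vertex at level $j$. A *room of level $j$* is a block of height $j$. Its first and second *halves* meet at level $j$ and then anchor a cluster, which we also call the room. An edge between blocks joins one vertex of each.

Each level has a room called the *hub*. Each level $j\ge2$ also has a *core room*. There are four kinds of objects, each meant to choose between two rooms.

| Object | First option | Second option |
|---|---|---|
| controller variable | a private home room (0) | the hub (1) |
| core variable | a private home room (0) | the core room (1) |
| port | the hub (*in*) | a designated side room (*out*) |
| probe | a workshop $V$ | a workshop $U$ |

Workshops are defined below. Ports are how the controller acts outside the hub. A *sensor* is a port with a designated *trigger* object. When enabled, it goes out if its trigger is in its side room.

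### 5.2 Cores and Units

For $j\ge2$, level $j$ has a core variable for each variable of the network in Lemma 3. It has one port for each input, two sensors with triggers `yes` and `done`, and a *reset* port. The side room of these ports is the core room.

The *parts* of level $j$ are its core variables, its input ports, these two sensors, and the first halves of the core room and of the core variables' homes. A part is a block of height $j-1$. It therefore also serves as a room of level $j-1$, which we call its *workshop*. A part enters level $j$ enlarged by whatever ends level $j-1$ in its workshop. Its weight and ties at level $j$ always refer to this enlarged set.

For every core variable $x$ we want the following ties:

- the coupling from Lemma 3, with each other core variable and each input port;
- 0, with each of the two sensors of which $x$ is not the trigger;
- 3 with its home, and $3+h_x$ with the core room.

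Second halves have no edges to $x$, so each requirement prescribes the tie of one pair of parts. We call these pairs *tuned*, and we put no direct edge between them.

For each tuned pair $(U,V)$ of level $j+1$, taken in one order, level $j$ has a *unit*. It consists of a probe $v$ and the following ports with side room $U$:

- $N$ *trims*, joined to $v$ by edges of base weights $2,\dots,2,B$, whose perturbed weights are $x_1,\dots,x_N$;
- $2Q+N$ *fillers*, not adjacent to $v$;
- one *starter*, and one sensor with trigger $v$.

The unit will finally leave its probe in $V$, and exactly $g+1$ trims and fillers in $U$. The enlarged weights of all parts are therefore known in advance, and they do not depend on any $B$ or $Q$. So the desired tie prescribes a target $t$ for $w(U,V)$, with $t\ge(g+1)\mu_j-1\ge Y+4$. This target determines the unit's $B$ and $Q$.

The number of units and all of $g,K,N,Q$ are at most $M^{O(1)}$, with an exponent independent of $A_0$. We choose $A_0$ so large that $Q\le2^{m_1}$ for all units, and that the failure probabilities in Lemma 5 sum to $o(1)$.

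### 5.3 Programs

Each port has a *drive* $d\in\{0,1\}$, initially 0. An ordinary port should be out exactly when $d=1$. A sensor is enabled when $d=1$. A *program* is a sequence of instructions, the $i$-th of which produces a bit $z_i$. An instruction does one of the following:

1. computes a constant, or the NAND of earlier bits;
2. copies an earlier bit, and adds it to or subtracts it from one drive;
3. reads whether a sensor is out;
4. waits until a sensor is out.

To make a comparison $(S,q)$ in a unit, the program drives the starter, the trims in $S$, and $Q+N-q-\#S$ fillers. It then enables the sensor, reads it, disables it, and undoes the other drives.

For $j\ge2$, the program begins by driving the reset port. To make a search, it drives the input ports as required, enables both sensors, and recalls the reset port. It waits for the `done` sensor and reads the `yes` sensor. It then disables the sensors, drives the reset port, and recalls the inputs. At level 1, searches are done by brute force, using $2^{m_1}m_1^{O(1)}=M^{O(1)}$ instructions.

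The program of level $j<R$ runs the algorithm of Lemma 5 for each unit in turn. We write this algorithm as a circuit with a fixed schedule of calls, and its random bits as constants. After all units are done, the program drives each unit's selected trims and enough fillers to total $g+1$. The program of level $R$ makes one search. All programs have length $M^{O(1)}$.

### 5.4 Weights and Controllers

The controllers below use a constant number of variables per instruction. Hence the total vertex weight $n_0$ of all blocks is $M^{O(1)}$, regardless of the weights we now choose. Put $s_i=n_0^{5+3i}$.

**Side rooms.** Join each probe to its workshop $V$ with weight $10n_0^2$. Join each sensor to its trigger with weight $s_2$. Join each port to the first half of its side room with weight $s_5$.

Suppose that the ports are positioned for a comparison $(S,q)$, with the sensor still in, and that every other probe is in its own workshop $V$. Then $Q+N+1-q$ ports are in $U$, and each contributes $-\mu_j$ to the probe's value. So the value of $U$ minus the value of $V$ is the left side of (1), for a number $\theta$ independent of $(S,q)$. We join the starter to the probe with an integer base weight that makes $|\theta|\le3$. This weight lies between $8n_0^2$ and $13n_0^2$.

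**Negative ties.** Add $\lceil s_6/\lambda\rceil$ to the weight of one vertex in each controller variable and each hub half, and call these blocks *heavy*. A heavy block has tie at most $-s_6$ with any non-adjacent block.

An edge of suitable positive integer weight instead gives such a pair any prescribed tie of absolute value at most $2s_5$, up to an error of 2. Within each level, we add such an edge

- between each controller variable and every other controller variable, every port, and both halves of its home;
- between each hub half and every controller variable and port.

A controller variable has tie $s_5$ with the first half of its home. A controller variable or port has tie $s_5$ plus a bias with the hub, split equally between the halves. The biases and all other nonzero ties are given next. The incentive of a controller variable is the value of the hub minus that of its home. The incentive of a port is the value of its side room minus that of the hub.

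**Timer.** In this paragraph, weights are multiples of $s_4$. The timer has a variable $y$ with bias $-4$, and a chain of variables in which neighbors have tie 20. The first chain variable has an extra bias of 20. The chain repeats the following period.

| Position | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bias | $-10$ | $-21$ | $-10$ | $-19$ |
| Tie with $y$ | $6$ | $2$ | $-6$ | $-2$ |

The last variable of every fifth period is a *tick*. The ticks are $\tau_1,\tau_2,\dots$, and instruction $i$ runs between $\tau_i$ and $\tau_{i+1}$.

**Memory.** Instruction $i$ has two controller variables $a_i$ and $z_i$. We choose ties and biases to give $a_i$ the incentive
$$s_3z_i+s_2(\tau_i-\tau_{i+1}-1)+s_1\ell_i, \tag{2}$$
and we give $z_i$ the bias $-s_3/2$. The form $\ell_i$ is $\pm1$ for a constant, $3-2z-2z'$ for a NAND, and $2z-1$ for a copy. For a read or a wait, it is $1-2\cdot[\text{the sensor is in}]$.

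For a wait, we also insert a chain variable directly after $\tau_i$. It has bias $-21s_4$, and tie $2s_4$ with $z_i$.

**Drives.** If $z_i$ is added to a drive, it has tie $-s_2$ with that port. If it is subtracted, the tie is $s_2$. We choose biases so that an ordinary port has incentive $s_2(d-1/2)$, and a sensor has incentive
$$s_2\bigl(d+[\text{the trigger is in the side room}]-3/2\bigr). \tag{3}$$
Ties with reading variables change (3) by at most $2n_0s_1$.

All contributions not listed for a controller variable or port total at most $s_0$. They consist of noise, rounding, resolution terms between non-heavy blocks, trim and starter edges, and tuned ties.

**Merge edges.** Let $W$ be 100 times the sum of the following: all base weights so far, the number of edges, and the square of the total vertex weight. Put $W_i=4^{R-i}W$. All weights are $M^{O(1)}$, and all base weights are integers of size at least 2.

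## 6 Analysis

Assume that Lemma 5 succeeds for every unit when it is given correct answers, and that no expression (1) equals zero. This event has probability $1-o(1)$, and it does not refer to the vertex orders.

A *piece* of level $j$ is a subtree of height $j-1$ in a block of height at least $j$. A vertex of level $j$ is *spent* if it is a union of final clusters of earlier rooms that were not workshops.

**Lemma 6.** *In every execution, and for every $j\le R$, the vertices of level $j$ are its objects, its pieces, and spent vertices. Parts are enlarged as planned, and for $j\ge2$ each tuned tie has error at most $2^{-(2C+1)m_{j-1}}$. Every spent vertex has a negative tie with every vertex that is not spent. Level $j$ executes its program correctly.*

*Proof.* The statements about the start of the level hold for $j=1$. We assume them for level $j$ and follow that level.

**Rooms form.** No vertex joins a cluster of negative value, so spent and unspent vertices never mix.

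A piece values the cluster of its sibling at least $W_j-W/100$. It values any other cluster at most $W_j/3+W/100$. Hence it only ever moves to its sibling. After one sweep, all sibling pairs are together, in distinct clusters, and they stay there. Objects have no edges to pieces other than halves of rooms of level $j$.

**The controller starts at zero.** Probes and core variables never join a hub half, since it is heavy and not adjacent to them. A port therefore always has an option of value at least $s_5/3$. So it only moves to clusters that contain a half of one of its two rooms.

Consider the cluster that contains the first half of the home of a controller variable $x$. By induction on the moves, it contains no object other than $x$. Indeed, ports do not enter it, other controller variables prefer their own homes, and the remaining objects have no edges to it.

Thus $x$ always has an option of value at least $0.9s_5$. Only the hub with both halves present can compete. We regard $x$ as 0 whenever it is not in the hub. The controller then behaves as a network started from all zeros.

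**The timer runs.** Ties from outside the timer total $o(s_4)$, except for the tie of a wait variable. A chain variable cannot switch on before its predecessor, and it stays on once its successor is on.

At the start of a period, $y$ has incentive $-4s_4$. As the four variables switch on, this becomes $2s_4$, $4s_4$, $-2s_4$ and $-4s_4$. Positions 1 and 3 switch on unconditionally, position 2 waits for $y=1$, and position 4 waits for $y=0$. Each condition persists until the successor is on. A wait variable similarly waits for $z_i=1$.

So the chain switches on in order, and $y$ flips twice per period. Since $y$ moves at most once per sweep, at least eight complete sweeps pass before the first tick, between consecutive ticks, and between a wait variable and the next tick.

**Instructions are executed.** Before $\tau_1$, all $a_i$ and $z_i$ are 0. All ports therefore move in, and then every probe moves to its workshop $V$.

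The variable $z_i$ follows $a_i$. Its other ties total $o(s_3)$, apart from a positive tie with a wait variable, which acts only after $z_i=1$. By (2), $a_i$ can first switch on only between $\tau_i$ and $\tau_{i+1}$, and it does so exactly if $\ell_i>0$. Once both variables are on, they stay on.

In five successive complete sweeps, the following respond in turn: $a_i$, then $z_i$, then the driven port, then the probes and any core variables being reset, and then the sensors. Thus each instruction takes effect before the next begins. In particular, a probe chooses $U$ exactly when (1) holds, and its sensor reports this correctly.

**Searches are answered.** The reset port is not adjacent to any core variable, so its tie with each is at most $-\mu_j\le-4$. When it is out and the two sensors are in, every core variable goes home at its next visit.

After the reset port is recalled, a core variable values its home at about 3, and the core room at about 3 plus its network incentive. All other clusters have value at most $1+o(1)$. Its two rooms contain only parts and second halves. The error in its incentive is therefore at most
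$$m_j^{O(1)}\,2^{-(2C+1)m_{j-1}}\le2^{-Cm_j}.$$
A sensor that goes out freezes its trigger at 1 and then stays out until disabled. Its ties with the other core variables are tuned to zero. So Lemma 3 applies. The `done` sensor eventually goes out, and by then the `yes` sensor is out if and only if the answer is yes.

Until the program is finished, some vertex has an improving move, so the level does not end early.

**The next level is prepared.** At the end, every workshop holds its planned trims, fillers and probes. For a tuned pair $(U,V)$, the only edges between the enlarged parts join the selected trims of its unit to that unit's probe. Hence $w(U,V)=x(S)$. By Lemma 5, the error is at most
$$100g^2\,2^{-Am_j}\le2^{-(2C+1)m_j}.$$

It remains to consider a newly spent cluster with an edge to an unspent vertex. Such a cluster contains a heavy block of level $j$, and the unspent vertex is an enlarged workshop. The heavy block is not adjacent to the workshop itself. So the tie is at most $-s_6+O(n_0^2s_5)<0$. Ties between non-adjacent sets are negative, and ties of previously spent vertices are sums of negative ties. ∎

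**Proof of Theorem 1.** Level $R$ makes an $m_R$-search. By Lemmas 3 and 6, this takes more than $2^M$ sweeps. By averaging, we can fix the random constants in the programs so that the success probability remains $1-o(1)$.

To obtain unit vertex weights, replace each vertex of weight $k\ge2$ by a star on $k$ vertices, with the original edges at its center. Give the star edges base weight $100W_1$. At the new first level, every vertex always values some cluster inside its own star above all clusters in other stars. So stars never mix. At convergence, each leaf is with its center. Compression then yields exactly the graph analyzed above.

The resulting graph has at most $M^\kappa$ vertices, for a constant $\kappa$. Take $M=\lfloor n^{1/\kappa}\rfloor$ and add isolated vertices. ∎

**Proof of Theorem 2.** Take $M$ at least the length of the instance, and let the search at level $R$ be that instance. Mark a vertex in the hub of level $R$, and a vertex in the variable $z_i$ that reads the answer.

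If the answer is yes, the marked vertices are compressed together. Otherwise $z_i$ is compressed with its home, whose tie with the hub is at most $-s_6$. After level $R$ no merge edges remain, and all positive ties total $O(n_0^2s_5)$. So a vertex that contains one marked vertex never joins a cluster that contains the other. ∎

## 7 Conclusion

We have shown that sequential Louvain for LambdaCC has smoothed complexity $2^{n^{\Omega(1)}}$, even from singletons and in random order. Perturbing the edge weights cannot by itself explain its speed, because compression lets the algorithm rebuild precise weights from noisy ones.

Our result does not apply to implementations that cap the number of sweeps or ignore small gains. It also does not cover modularity, where the vertex weights inherit the noise, or perturbations of all vertex pairs. We leave these two models open, together with the smoothed complexity of the first level alone in random order.

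## A Precise Subset Sums

We prove Lemma 4. Numbers are read to $m^2$ binary places, so rounding errors are far below all tolerances used.

For each constant $r$, we build a solver on $O(m^r)$ independent flat variables. It has a *center* $Y_r=(m+1)^{r-1}m/4$, and an accuracy $\delta_r=4^{r-1}2^{-ar}$ for an integer $a=\Theta(m)$. With probability $1-2^{-\Omega(m)}$, it achieves this accuracy for all targets within $3+1/r$ of $Y_r$.

**One stage.** Take $m$ variables. With probability $1-2^{-\Omega(m)}$, at least $p=m/4$ of them lie in $[3/2,5/2]$. The first $p$ of these are independent and uniform on that interval. By Hoeffding's inequality, half their sum is within $p/20$ of $p$, except with probability $2^{-\Omega(m)}$.

A subset sum is half the total plus half a signed sum. So by Fact A, subset sums approximate every point within $p/20\ge4$ of $p$, to accuracy $2^{-\Omega(m)}$. For a suitable $a$, searches find a subset with error at most $2^{-a}$. This holds even if the variables are known only to within $2^{-m}$.

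**Adding a stage.** Take $m+1$ independent batches of variables for solver $r$, and $4m$ further variables. Except with probability $2^{-\Omega(m)}$, all batches work and at least $m$ further variables lie in $[3/2,5/2)$. Let $z_1,\dots,z_m$ be the first $m$ of those.

Put $\gamma=4\delta_r$. Cut $[3/2,5/2)$ into cells of length $2\gamma$, and let $z_i'$ be the midpoint of the cell of $z_i$. In batch $i$, find a set $S_i^0$ for the target $Y_r$, and a set $S_i^1$ for the target $Y_r-z_i'+2\gamma$. Replacing $S_i^0$ by $S_i^1$ together with $z_i$ changes the sum by
$$\Delta_i=(z_i-z_i')+2\gamma+e_i,\qquad |e_i|\le\gamma/2 .$$

Condition on the batches, the chosen indices and the cells. Then the $e_i$ are fixed, and the $z_i$ are independent and uniform in their cells. So the numbers $\Delta_i/\gamma$ are independent, and each is uniform on a shift of $[1,3]$ by at most $1/2$. In particular they are flat, and the one-stage solver works on them with probability $1-2^{-\Omega(m)}$.

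Now let $y$ be within $3+1/(r+1)$ of $Y_{r+1}$. Start with all the sets $S_i^0$. Use the last batch to leave a remainder within $\delta_r$ of $\gamma Y_1$. Its target is within $3+1/(r+1)+2m\delta_r\le3+1/r$ of $Y_r$, as required. Finally, use the one-stage solver on the $\Delta_i/\gamma$ to choose which replacements to make. The error is at most $\gamma2^{-a}=\delta_{r+1}$.

**Extending the range.** Fix a constant $r$ with $\delta_r\le\delta/2$, and put $Y=Y_r$. Add $2\lceil\mu\rceil+8$ more variables. Given $y\in[Y,Y+\mu+4]$, include them one at a time until the remaining target is at most $Y+3$. Each lies in $[1/2,7/2]$, so the remaining target is then at least $Y-1$. Apply solver $r$ to it. Unused variables pad the total to a power of two. ∎

## B Calibration

We prove Lemma 5. We again compute to $m^2$ binary places.

**From sums to coordinates.** Suppose that we can estimate $\theta+x(T)$ to within $\eta$ for any set $T$. Pad $x$ with zeros to a length $N'$ that is a power of two. The inner product of $x$ with a row of the Hadamard matrix is a difference of two such quantities, in which $\theta$ cancels. We thus know all $N'$ inner products to within $2\eta$. The matrix multiplies Euclidean lengths by $\sqrt{N'}$, so inverting it gives $\hat x$ with $\|\hat x-x\|_2\le2\eta$.

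Varying only $q$ in (1) achieves $\eta=\mu$. Hence we begin with $\|\hat x-x\|_2\le\rho$, where $\rho$ is a power of two in $[2\mu+1,4\mu+2]$. We show how to halve $\rho$ as long as $\rho\ge64\delta$.

**Randomizing the estimate.** Split the first $N-1$ coordinates into $K$ groups of size $g$. Put $\alpha=2\rho/\sqrt K=\rho/(16g^2)$, so that $(g+1)\alpha\le1/4$. Call a group $G$ *typical* if $\|\hat x_G-x_G\|_2\le\alpha$. More than three quarters of the groups are typical.

For each group, obtain $\tilde x_G$ by adding a fresh uniform vector from $[-g\alpha,g\alpha]^g$ to $\hat x_G$. Only its leading digits need to be drawn. If $G$ is typical, then $\|\tilde x_G-x_G\|_1\le2g^2\alpha$. Moreover, the cube from which $\tilde x_G$ is drawn then lies in the cube of radius $(g+1)\alpha$ around $x_G$. The ratio of their volumes is $(1+1/g)^g\le e$. Therefore
$$\Pr[G\text{ is typical and }\tilde x_G\text{ is not good}]\le e\cdot\Pr[x_G+\xi\text{ is not good}]\le e\,2^{-cm},$$
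where $\xi$ is an independent uniform vector in $[-(g+1)\alpha,(g+1)\alpha]^g$. The last inequality is Lemma 4, since $x_G+\xi$ has independent flat coordinates. This bound holds however $\hat x$ depends on $x$.

**Measuring with one group.** Let $G$ be typical and $\tilde x_G$ good. Given $T$ and a number $y$ with $|y|\le B+3N+3$, choose the integer $q$ with
$$y+\tilde x(T\cap G)-\mu q\in[Y,Y+\mu).$$
Then $|q|\le Q$. Run the solver on $\tilde x_G$ with this target to get $S_G\subseteq G$. The comparison $((T\setminus G)\cup S_G,\,q)$ tests the sign of
$$\theta+x(T)+y+\zeta,\qquad|\zeta|\le\delta+\|\tilde x_G-x_G\|_1\le\delta+\rho/8 .$$
Bisection on $y$, down to an interval of length $\delta$, estimates $\theta+x(T)$ to within $\eta=2\delta+\rho/8$.

We do this with every group, clipping numbers to their allowed ranges, and take the median. Most groups are typical, so the median has error at most $\eta$. Including rounding, the new estimate of $x$ has error at most $5\delta+\rho/4\le\rho/2$.

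**Choosing the set.** After $O(m)$ rounds we have $\rho=32\delta$. Randomize the first group once more, now with $\alpha=\rho$, so that it is certainly typical. The number $t-\hat x_N$ lies in $[Y,Y+4]$. Run the solver with this target, and return its set together with the index $N$. The error is at most
$$\delta+2g^2\rho+\rho\le100g^2\delta .$$
A union bound over the $O(mK)$ randomized groups gives the stated probability. ∎
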